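# A Superlinear Message-Passing Lower Bound for Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ features and $s$ machines, one iteration of a distributed batch method such as parallel boosting with momentum exchanges $\tilde O(sn)$ bits. We prove that fitting a linear classifier to high accuracy costs more than this, by a factor polynomial in the number $\kappa$ of non-zero features per example. Assume that $\ln^4(sn)\le\kappa\le\min\{s,n\}$. In the coordinator model, every randomized protocol that finds a separating hyperplane needs $\Omega\big(sn\,\kappa^{1/6}/\sqrt{\log(sn)}\big)$ bits in the worst case. The bound allows unlimited rounds, memory and computation. It holds for data with $O(\log\kappa)$-bit entries and an inverse polynomial margin. It extends to linear feasibility, and to minimizing the total logistic, exponential or hinge loss within additive error $1/2$ when the 1-norm penalty is at most $n^{-3}$. In contrast, boosting is known to find a consistent majority vote on the same data with $\tilde O(sn)$ bits.

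**Keywords:** distributed optimization, communication complexity, boosting, linear programming.

## 1 Introduction

Large linear models are trained on many machines, each of which stores some of the examples. Mukherjee, Canini, Frongillo and Singer [15] designed the BOOM algorithm for this setting. In a data-parallel implementation, an iteration sends a weight vector to each of the $s$ machines and collects a gradient from each, at a cost of $\tilde O(sn)$ bits. Per-coordinate step sizes compensate for the very different frequencies of the features. Correlations between features are paid for through the sparsity parameter $\kappa$, which enters the bound on the number of iterations as $\sqrt\kappa$. We ask whether some distributed method can avoid this price altogether. Can an accurate linear classifier be trained for the cost of polylogarithmically many BOOM iterations, however the features are correlated?

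For the squared loss the answer is positive when there are many machines. Ghadiri et al. [10] solve least squares to high accuracy with $\tilde O(sn+n^2)$ bits when the entries and the condition number are polynomially bounded. It is also positive for separable classification if the output may be a majority vote of hyperplanes, by distributed boosting [3,9].

For a single hyperplane, and for linear programs in general, there has been a gap. The study of such questions goes back to Tsitsiklis and Luo [17], and the multi-machine bit complexity was taken up by Vempala, Wang and Woodruff [18]. For well-conditioned linear programs with polynomially bounded parameters, the protocol of [10] uses $\tilde O(sn^{3/2}+n^2)$ bits. Sparse constraints allow cheaper protocols [6,11]. At logarithmic precision, the lower bounds of [10,18] do not exceed $sn+n^2$ by more than logarithmic factors. Lower bounds on the number of rounds, such as those of [1], restrict either the local operations or the interaction. These results leave open whether linear programs, like least squares, can be solved with $\tilde O(sn)+\mathrm{poly}(n)$ bits of message passing.

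We show that they cannot. For $\ln^4(sn)\le\kappa\le\min\{s,n\}$, finding a separating hyperplane or deciding that one exists takes
$$\Omega\big(sn\,\kappa^{1/6}/\sqrt{\log(sn)}\big)$$
bits in the coordinator model. For dense data and $n\le s\le\mathrm{poly}(n)$ this is $\tilde\Omega(sn^{7/6})$. To our knowledge it is the first lower bound at logarithmic precision that exceeds $sn+n^2$ by a polynomial factor. It separates high-accuracy logistic regression from least squares, and a single hyperplane from a boosted majority of hyperplanes. (Kane et al. [14] separated proper from improper distributed learning for other hypothesis classes.) Together with a known upper bound, it shows that for $n\le s\le\mathrm{poly}(n)$ the separation problem has complexity $sn^{1+o(1)}$ or less exactly when $\kappa=n^{o(1)}$. We do not determine the optimal exponent of $\kappa$.

The hard dataset hides a path of length $T\approx\kappa^{1/6}$. Each edge is a single perturbed entry in the data of a random machine. The perturbation is visible only after large terms cancel, and the cancellation depends on linear relations among the weights that the machine does not know. Finding the next edge therefore costs about $n$ bits per machine. The main difficulty is that a protocol could work on many edges at once and share information between them.

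Several ingredients come from earlier work. Chains of hidden constraints go back to Nemirovski [16], and pointers hidden behind a hard communication problem appear in [2]. The behavior of inner products on large Gaussian rectangles is central to the Gap-Hamming bound of Chakrabarti and Regev [8]. Conditioning on auxiliary variables to make inputs independent is due to Bar-Yossef et al. [4]. Our rule of exposing an edge once a posterior density becomes large is in the spirit of lifting theorems [12]. What is new is a mask built from noisy copies of both factors of a matrix product, and an argument that adds up the costs of the edges without bounding the number of rounds.

Sec. 2 defines the model and Sec. 3 constructs the dataset. Sec. 4 analyzes the link to one machine, and Sec. 5 combines the links and proves the main theorems. Sec. 6 compares them with upper bounds, and Sec. 7 lists open questions. Three technical lemmas are proved in the appendix.

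## 2 Problem Setting

We write $[N]=\{1,\dots,N\}$, and $\mathbf e_j$ for the $j$th unit vector. The standard normal density is $\varphi$. A *standard Gaussian* matrix has independent $N(0,1)$ entries. Entropy $H$ and mutual information $I$ are in nats, and $\tilde O,\tilde\Omega$ hide powers of $\log(sn)$.

*Data.* A dataset consists of examples $\mathbf x_i\in\mathbb Z^n$ with labels $y_i\in\{-1,+1\}$, for $i\in[m]$. We call it *admissible* if every example has at most $\kappa$ non-zero entries, all entries are at most $\kappa^3$ in absolute value, and every machine holds at most $3n$ examples. A *separator* is a vector $\mathbf w$ with $y_i\langle\mathbf w,\mathbf x_i\rangle>0$ for all $i$. The dataset is *well separated* if some $\mathbf w$ with $\|\mathbf w\|_\infty\le\kappa$ has $y_i\langle\mathbf w,\mathbf x_i\rangle\ge1$ for all $i$. The training objective is
$$\mathcal L(\mathbf w)=\sum_{i=1}^m\ell\big(y_i\langle\mathbf w,\mathbf x_i\rangle\big)+\lambda_1\|\mathbf w\|_1 ,$$
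where $\ell(z)$ is $\ln(1+e^{-z})$, $e^{-z}$ or $[1-z]_+$.

*Communication.* We use the standard coordinator model. In a *step*, the coordinator picks a machine and either sends it a bit or requests a bit from it. The choice may depend on everything the coordinator has seen. A reply depends on the machine's data and on its *link transcript*, which is the sequence of earlier steps involving that machine. All parties share random coins, and the coordinator produces the output. The cost is the worst-case number of steps. Point-to-point protocols can be routed through a coordinator with a factor $O(\log s)$ overhead. There is no free broadcast.

A link transcript $\Pi$ is a word over four letters. Appending a terminating letter gives a prefix code, so
$$H(\Pi)\le(\mathbb E|\Pi|+1)\ln5 .\tag{1}$$

Throughout we assume
$$\ln^4(sn)\le\kappa\le\min\{s,n\}.\tag{2}$$
Implied constants are absolute, and $n$ is sufficiently large. The notation $o(1)$ refers to $n\to\infty$, uniformly under (2).

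## 3 A Hidden Path

The construction uses $s$ ordinary machines and one more that holds a set of *shared examples*. We give the shared examples to the coordinator, which can only help it. Using $s-1$ ordinary machines instead changes only constants.

*Parameters.* Let
$$d=\lfloor\kappa/2\rfloor,\quad N=2\Big\lfloor\frac d{4\ln d}\Big\rfloor,\quad B=\Big\lfloor\frac{n-N-1}d\Big\rfloor,\quad L=4\ln(sn),\quad T=\big\lfloor(d/L^3)^{1/6}\big\rfloor .$$
There will be $B$ blocks of $d$ features, and a path of $T$ edges on $N$ vertices. Further, let
$$\eta=\frac T{\sqrt N},\quad\beta=\sqrt{1-\eta^2},\quad\Gamma=\big\lceil30\eta\sqrt{TdL}\,\big\rceil,\quad\Delta=10T\Gamma,\quad R=3\sqrt{dL},\quad\zeta=d^{-2}.$$
By (2) we have $T\to\infty$, $d/L\to\infty$, $Bd\ge n/4$ and $d^{-1/2}\le\eta=o(1)$. Also
$$T\Delta^2\sqrt L/d=O(T^6L^{3/2}/N)=O(L^{-3/2}\ln d)=o(1).\tag{3}$$

*Decoys and needles.* Draw independent standard Gaussian matrices $Q^1,\dots,Q^B\in\mathbb R^{d\times N}$, and write $Q$ for the tuple. For every machine and every block $b$, draw independent standard Gaussian matrices $X^b,G^b\in\mathbb R^{N\times d}$, $F^b\in\mathbb R^{d\times N}$ and $\Xi^b\in\mathbb R^{N\times N}$. Set
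$$\tilde X^b=\beta X^b+\eta G^b,\qquad\tilde Q^b=\beta Q^b+\eta F^b,\qquad Z^b=\tilde X^b\tilde Q^b+\Xi^b .$$
The machine sees only $(X,Z)$. We call $(X,Z,\tilde X,\tilde Q)$ its *state*. A state drawn in this way is a *decoy*. A *needle at* $(b,i,a)$ is obtained from a decoy by subtracting $\epsilon\Delta$ from $Z^b_{ia}$, where $\epsilon$ is an independent uniform sign. Given $Q$, the decoy and needle laws are mutually absolutely continuous, because of $\Xi$.

Next draw the *path parameters*, independently and uniformly:

- vertices $a_0,\dots,a_{T-1}\in[N/2]$ and $a_T\in[N]$;
- blocks $b_1,\dots,b_T\in[B]$;
- a sequence $k_1,\dots,k_T$ of distinct machines.

Machine $k_t$ receives a needle at $(b_t,a_t,a_{t-1})$, and all other machines receive decoys. Given $Q$ and the path parameters, the states are independent. The coordinator sees $Q$ and $a_0$.

*Examples.* Write the weight vector as $\mathbf w=(\mathbf u^1,\dots,\mathbf u^B,\mathbf v,h)$, with $\mathbf u^b\in\mathbb R^d$, $\mathbf v\in\mathbb R^N$ and $h\in\mathbb R$. Any remaining features are unused. We describe an example by its linear form $y\langle\mathbf w,\mathbf x\rangle$. A hat denotes entrywise rounding to a multiple of $\zeta$. The shared examples are, for all $b$ and $j$,
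$$h,\qquad\zeta h\pm(\mathbf u^b-\hat Q^b\mathbf v)_j,\qquad v_j+\zeta h,\qquad(T+2)h-\textstyle\sum_jv_j,\qquad10v_{a_0}-9h .\tag{4}$$
Each machine holds, for all $b$ and $i$, the two examples
$$\Delta v_i+\Gamma h\pm(\hat X^b\mathbf u^b-\hat Z^b\mathbf v)_i .\tag{5}$$
For the decision problem we add the shared examples
$$h-2v_j\qquad(j>N/2).\tag{6}$$
All forms are multiplied by $d^2$ to make them integral.

The shared examples force $\mathbf u^b\approx Q^b\mathbf v$, so the last term of (5) is close to $((X^bQ^b-Z^b)\mathbf v)_i$. For a decoy this is small. For the $t$th needle it is about $\pm\Delta v_{a_{t-1}}$, which forces $v_{a_t}$ to be almost as large as $v_{a_{t-1}}$.

**Lemma 1.** *With probability $1-o(1)$ the following hold.*

*(a) The dataset is admissible, with or without (6).*

*(b) The dataset (4)–(5) is well separated. If $a_T\le N/2$, so is (4)–(6).*

*(c) For every separator of (4)–(5), the set $\{j:v_j>h/2\}$ contains $a_T$ and has at most $4T$ elements. In particular, (4)–(6) has no separator if $a_T>N/2$.*

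It therefore suffices to show that the coordinator cannot locate $a_T$. We prove this even when all parties see their matrices unrounded. From now on we fix a deterministic protocol that makes at most
$$C=\lfloor c_0\,sBdT\rfloor$$
steps on every input, where $c_0<1$ is a small constant chosen at the end. Note that $C\le(sn)^2=e^{o(d)}$.

## 4 A Single Link

We need two analytic facts. The first says that an inner product of two independent vectors has a smooth law, unless one of their densities is very large.

**Lemma 2.** *Let $f,g:\mathbb R^d\to[0,e^{6d}]$ have integrals at most 1, and let $p_{\mathbf q}(z)=\int f(\mathbf x)\varphi(z-\langle\mathbf x,\mathbf q\rangle)\,d\mathbf x$. Then*
$$\int g(\mathbf q)\sup_z|p_{\mathbf q}''(z)|\,d\mathbf q=O(d^{-3/2}).$$

The second explains the noisy copies. A single message, such as the sum of all rows of a matrix, can reveal each row to someone who knows the other rows. Noise limits this effect.

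**Lemma 3.** *Let $\mathbf y=(\mathbf y_1,\dots,\mathbf y_r)$ consist of independent Gaussian vectors with covariance matrices at most the identity. Let $\mathbf g$ be an independent standard Gaussian vector. Let $\Pi$ be a finitely valued function of $\beta\mathbf y+\eta\mathbf g$ and of randomness independent of $(\mathbf y,\mathbf g)$. Then*
$$\sum_{j=1}^rI(\mathbf y_j;\Pi\mid\mathbf y_{-j})\le H(\Pi)/\eta^2 .$$

*The game.* Fix one machine, called Bob, and a *target* $(b,i,a)$. A second player, Alice, represents the rest of the system. She knows $Q$ and an independent random string $\omega$, and her strategy may depend on the target. She performs at most $C$ steps on Bob's link, and Bob replies according to the protocol. At a moment of her choice she writes a *marker*, which does not affect his replies. At some later moment she writes *halt*.

Let $\mathbf x$ be row $i$ of $\tilde X^b$, let $\mathbf q$ be column $a$ of $\tilde Q^b$, and let $z=Z^b_{ia}$. We use three laws. Under $P_0$ Bob is a decoy. Under $P_1$ he is a needle at the target. Under $P_*$ he is a decoy whose entry $z$ has been replaced by an independent uniform number in $[-R,R]$. On the event $|z|\le R$,
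$$\frac{dP_0}{dP_*}=2R\,\varphi(z-\langle\mathbf x,\mathbf q\rangle),\qquad\frac{dP_1}{dP_*}=R\sum_{\epsilon=\pm1}\varphi(z+\epsilon\Delta-\langle\mathbf x,\mathbf q\rangle).\tag{7}$$

Define
$$U=\big(\tilde X^{<b},\ \tilde X^b_{-i},\ \tilde Q^{>b},\ \tilde Q^b_{-a}\big),$$
where the subscripts delete row $i$ and column $a$. Call $(X,\tilde X)$ *Bob's side* and $(Q,\tilde Q,\omega)$ *Alice's side*. The two sides are independent a priori. Every entry of $Z$ other than $z$ is a noisy inner product with at least one factor in $U$. Hence under $P_*$ the sides remain independent given $(U,Z)$.

We record the play as a sequence of letters. Alice's letters are "send 0", "send 1", "request", "marker" and "halt". Bob's letters are his replies. Given $(U,Z)$ and the earlier letters, each letter is determined by one side, so conditioning on it preserves independence.

*Checks.* For the analysis we insert a *check* immediately after the marker and after every later step. Let $f$ and $g$ be the Lebesgue densities of $\mathbf x$ and $\mathbf q$ under $P_*$, given $(U,Z)$ and the record so far. A check appends two letters, the indicators of
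$$f(\mathbf x)>e^{3d}\qquad\text{and}\qquad g(\mathbf q)>e^{3d}.$$
If either indicator is 1, the check *rings* and the game ends. Otherwise the game continues, and it ends at the latest when Alice halts. Each indicator depends on one side only, so independence is again preserved. If $|z|>R$, or if the record has conditional $P_*$-probability zero, both indicators are set to 0.

The same checks are used under $P_0$ and $P_1$. Since all checks before the current one were silent, the check letters are functions of Bob's state and his marked link transcript.

**Lemma 4.** *Let $p$ be the $P_0$-probability that the first check rings. The total variation distance between the laws of $(Q,\omega,\text{final record})$ under $P_0$ and $P_1$ is at most*
$$p+O\big(\Delta^2\sqrt L/d+1/d\big).$$

*Proof.* Let $f,g$ be the densities given the final record. Let $\mathcal H$ be the event that $|z|\le R$, $f(\mathbf x)\le e^{6d}$ and $g(\mathbf q)\le e^{6d}$.

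A letter of conditional $P_*$-probability $\theta$ multiplies the density of its own side by at most $1/\theta$, and leaves the other density unchanged. The record has $O(C)$ letters from a bounded alphabet. So the $P_*$-probability that some letter has $\theta<e^{-d}$ is $O(Ce^{-d})$. By (7), the $P_0$-probability that this happens and $|z|\le R$ is $O(RCe^{-d})=O(1/d)$. Gaussian tails give $P_0(|z|>R)\le2e^{-L}+e^{-d/8}=O(1/d)$.

Suppose that neither of these events occurs and that the first check is silent. Just before the last silent check, both densities are at most $e^{3d}$ at the true points. From then on each side writes at most three letters: one for that check, one for a step or a halt, and one for a final check. Thus $\mathcal H$ holds, and $P_0(\mathcal H^c)\le p+O(1/d)$.

Let $\mathcal A$ be any event determined by $Q$, $\omega$ and the final record. Then
$$P_0(\mathcal A)-P_1(\mathcal A)\le P_0(\mathcal H^c)+P_0(\mathcal A\cap\mathcal H)-P_1(\mathcal A\cap\mathcal H).$$
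Define $p_{\mathbf q}$ as in Lemma 2 from the function $f\cdot\mathbf 1\{f\le e^{6d}\}$. Use (7) and integrate over $\mathbf x$, which under $P_*$ is conditionally independent of Alice's side. The last difference equals
$$2R\;\mathbb E_*\Big[\mathbf 1_{\mathcal A}\,\mathbf 1\{g(\mathbf q)\le e^{6d}\}\Big(p_{\mathbf q}(z)-\frac{p_{\mathbf q}(z+\Delta)+p_{\mathbf q}(z-\Delta)}2\Big)\Big].$$
The inner parenthesis is at most $\frac{\Delta^2}2\sup|p_{\mathbf q}''|$ in absolute value. Applying Lemma 2 conditionally on $U$, $Z$ and the record bounds the expression by $O(R\Delta^2d^{-3/2})=O(\Delta^2\sqrt L/d)$. $\square$

A needle is thus hard to notice until a check rings. We next show that making a check ring requires $\Omega(d)$ information. Put
$$V=(\tilde X^{<b},\tilde X^b_{-i},\tilde Q,Z),\qquad V'=(\tilde Q^{>b},\tilde Q^b_{-a},\tilde X,Z).$$
Each of them determines $(U,Z)$.

Under $P_0$, given $(\tilde Q,Z)$, the rows of $\tilde X^1,\dots,\tilde X^B$ are independent Gaussian vectors. Those in block $b$ have covariance $(\mathrm{Id}+\tilde Q^b\tilde Q^{b\top})^{-1}$. The symmetric statement holds for the columns of $\tilde Q$ given $(\tilde X,Z)$.

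**Lemma 5.** *Let $\Pi$ be a finitely valued random variable that determines a list of at most $(C+1)^2$ marked link transcripts. Under $P_0$, the probability that a check rings at a transcript in the list is at most*
$$\big(I(\mathbf x;\Pi\mid V)+I(\mathbf q;\Pi\mid V')+2\big)/d .$$

*Proof.* Each set $\{f>e^{3d}\}$ has volume at most $e^{-3d}$. Let $S$ be the union of these sets over the list. It is determined by $(V,\Pi)$.

Let $P'$ be obtained from the $P_0$-law of $(\mathbf x,V,\Pi)$ by resampling $\mathbf x$ given $V$ alone. The conditional density of $\mathbf x$ given $V$ is at most $\det(\mathrm{Id}+\tilde Q^{b\top}\tilde Q^b)^{1/2}$. By the inequalities of Hadamard and Jensen, this quantity has mean at most $(1+d)^{N/2}\le e^{d/2}$. Therefore
$$P'(\mathbf x\in S)\le(C+1)^2e^{-5d/2}\le e^{-d}.$$
The relative entropy of the original law with respect to $P'$ is $I(\mathbf x;\Pi\mid V)$. Data processing gives
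$$I(\mathbf x;\Pi\mid V)\ge P_0(\mathbf x\in S)\ln\frac1{P'(\mathbf x\in S)}-\ln2\ge d\,P_0(\mathbf x\in S)-1 .$$
The same argument applies to $\mathbf q$ and $V'$. $\square$

## 5 From One Link to the Whole Path

We compare the real execution with one in which each needle is planted only when its phase ends. We define executions $\mathcal E_0,\dots,\mathcal E_T$ recursively. In $\mathcal E_0$ all machines are decoys.

**Algorithm 1.** Late planting: the execution $\mathcal E_t$

1. Run $\mathcal E_{t-1}$ until phase $t-1$ ends. Phase 0 ends before the first step.
2. Start phase $t$ by placing a marker on the link of $k_t$.
3. Continue $\mathcal E_{t-1}$, performing on that link the checks of Sec. 4 for the target $(b_t,a_t,a_{t-1})$. End phase $t$ when a check rings or the protocol has halted.
4. Replace the state of $k_t$ by a fresh needle at $(b_t,a_t,a_{t-1})$. Draw it given $Q$, conditioned on producing the replies and check letters recorded so far on that link.
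5. Run the protocol to its end.

In line 3, Bob is machine $k_t$. Alice's strategy is to simulate all other parties in $\mathcal E_{t-1}$ from $Q$ and $\omega$, with the path parameters treated as constants. This defines the checks without circularity. The law of $\mathcal E_t$ depends only on path parameters with index at most $t$. The executions are naturally coupled so that $\mathcal E_t$ and $\mathcal E_{t-1}$ agree until phase $t$ ends. Up to that moment, the link of $k_t$ is exactly the game of Sec. 4 under $P_0$.

**Lemma 6.** *In $\mathcal E_T$, with random path parameters, the following hold for every $t$.*

*(a) The first check of phase $t$ rings with probability $O(c_0/T+1/d)$.*

*(b) Phase $t$ ends with a ring, after at most $2C/T$ steps of the protocol, with probability $O(c_0+1/d)$.*

*Proof.* Write $(b,i,a)=(b_t,a_t,a_{t-1})$. Let $\Pi'$ be the complete link transcript of $k_t$ in $\mathcal E_{t-2}$, taken to be empty if $t=1$. Let $\Pi''$ consist of the steps on that link among the first $2C/T$ steps of $\mathcal E_{t-1}$ that follow phase $t-1$.

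Given $k_1,\dots,k_{t-1}$ and these two executions, $k_t$ is uniform on at least $s/2$ machines. Hence
$$\mathbb E|\Pi'|\le2C/s\le2c_0BdT,\qquad\mathbb E|\Pi''|\le4C/(sT)\le4c_0Bd .\tag{8}$$

The first check occurs at a prefix of $\Pi'$ followed by the marker. Every check relevant to (b) occurs at a prefix of $\Pi'$, followed by the marker and a prefix of $\Pi''$. So Lemma 5 applies with $\Pi=\Pi'$ for (a), and with $\Pi=(\Pi',\Pi'')$ for (b). All information quantities below are computed for fixed path parameters and then averaged.

*Information in $\Pi'$.* The joint law of $\Pi'$ and Bob's state does not depend on the target. We can write $X=\beta\tilde X+\eta G'$ with $G'$ standard Gaussian and independent of $(\tilde X,\tilde Q,Z,Q,\omega)$. The transcript $\Pi'$ is a function of $(X,Z,Q,\omega)$. Given $(\tilde Q,Z)$, the pair $(Q,\omega)$ is independent of $(\tilde X,G')$. Thus Lemma 3 applies, conditionally on $(\tilde Q,Z)$, to the $BN$ rows of $\tilde X$.

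These rows are conditionally independent, so adding the rows of later blocks to $V$ can only increase $I(\mathbf x;\Pi'\mid V)$. It follows that
$$\sum_{b,i}I(\mathbf x;\Pi'\mid V)\le H(\Pi')/\eta^2 .$$
Exchanging the roles of $X$ and $Q$ gives $\sum_{b,a}I(\mathbf q;\Pi'\mid V')\le H(\Pi')/\eta^2$.

Each value of $(b,i)$, and each value of $(b,a)$, has probability at most $2/(BN)$. Since $N\eta^2=T^2$, equations (1) and (8) give
$$\mathbb E\big[I(\mathbf x;\Pi'\mid V)+I(\mathbf q;\Pi'\mid V')\big]=O\Big(\frac{c_0BdT+1}{BT^2}\Big)=O(c_0d/T+1).\tag{9}$$
This proves (a).

*Information in $\Pi''$.* The transcript $\Pi''$ depends on $a$, but not on $(b,i)$. By the chain rule,
$$I(\mathbf x;\Pi''\mid V,\Pi')\le I(\tilde X^b;\Pi''\mid\tilde X^{<b},\tilde Q,Z,\Pi'),$$
$$I(\mathbf q;\Pi''\mid V',\Pi')\le I(\tilde Q^b;\Pi''\mid\tilde Q^{>b},\tilde X,Z,\Pi').$$
Each right-hand side sums over $b$ to at most $H(\Pi'')$. By (1) and (8), each left-hand side has average $O(c_0d+1)$. Adding (9) proves (b). $\square$

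**Theorem 1.** *Assume (2), let $c_0$ be a sufficiently small absolute constant, and let $n$ be sufficiently large. Suppose that a protocol of cost at most $c_0sBdT$ outputs a set $S\subseteq[N]$ of size at most $\mu$. On the distribution of Sec. 3,*
$$\Pr[a_T\in S]\le\mu/N+1/10 .$$

*Proof.* By fixing the coins we may assume that the protocol is deterministic.

First consider $\mathcal E_T$. If phase $T$ ends before the protocol halts, then all $T$ phases end with a ring. Their total length is at most $C$, so at least $T/2$ of them take at most $2C/T$ steps. By Lemma 6(b) and Markov's inequality, this has probability $O(c_0+1/d)$. Otherwise the output is the same as in $\mathcal E_{T-1}$, where it is independent of $a_T$. Hence
$$\Pr_{\mathcal E_T}[a_T\in S]\le\mu/N+O(c_0+1/d).\tag{10}$$

Now insert markers and checks into the real execution by the same rules. This does not change its output. We compare the two laws of the path parameters, $Q$ and the complete record.

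Fix the path parameters and $Q$. For a record $\pi$ on the link of $k_t$, let $\nu_0(\pi)$ be the probability that a decoy produces all replies and check letters in $\pi$. Let $\nu_1(\pi)$ be the same probability for a needle at $(b_t,a_t,a_{t-1})$. Let $\pi_t$ be the complete record on that link, and let $\pi_t^-$ be its prefix at the end of phase $t$.

The states are conditionally independent, and the coordinator's moves and the markers are determined by the past record. So the probability of a feasible complete record is a product over machines. Machine $k_t$ contributes $\nu_1(\pi_t)$ in the real execution and $\nu_0(\pi_t^-)\,\nu_1(\pi_t)/\nu_1(\pi_t^-)$ in $\mathcal E_T$. Every other machine contributes the same factor to both. The likelihood ratio of the real execution to $\mathcal E_T$ is therefore
$$\prod_{t=1}^T\Lambda_t,\qquad\Lambda_t=\frac{\nu_1(\pi_t^-)}{\nu_0(\pi_t^-)} .$$
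Their total variation distance is
$$\mathbb E_{\mathcal E_T}\Big[1-\prod_t\Lambda_t\Big]_+\le\sum_t\mathbb E_{\mathcal E_T}[1-\Lambda_t]_+ .$$

For fixed path parameters, $\Lambda_t$ is the likelihood ratio of $(Q,\omega,\text{final record})$ between $P_1$ and $P_0$ in the game of phase $t$. In $\mathcal E_T$ that game is played under $P_0$. So the $t$th summand is the average of the distance bounded in Lemma 4. By Lemma 6(a) and (3), the sum is
$$T\cdot O\big(c_0/T+\Delta^2\sqrt L/d+1/d\big)=O(c_0)+o(1).$$
Combining this with (10) and taking $c_0$ small completes the proof. $\square$

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $\ln^4(sn)\le\kappa\le\min\{s,n\}$. In the coordinator model with $s$ machines, a protocol that solves any one of the following tasks on admissible datasets, with probability at least $2/3$, has cost at least*
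$$c\,\frac{sn\,\kappa^{1/6}}{\sqrt{\ln(sn)}} .$$

*(a) Find a separator of a well separated dataset.*

*(b) Distinguish well separated datasets from datasets with no separator.*

*(c) Given a well separated dataset, find $\mathbf w$ with $\mathcal L(\mathbf w)\le\inf\mathcal L+1/2$. Here the loss is logistic, exponential or hinge, and $\lambda_1$ is any fixed number in $[0,n^{-3}]$.*

*Proof.* We have $sBdT=\Omega(sn\kappa^{1/6}/\sqrt{\ln(sn)})$. Suppose that a protocol has cost at most $c_0sBdT$. Extend it arbitrarily, with the same cost, to inputs that violate the promise.

For (a), run it on (4)–(5) and let $S=\{j:v_j>h/2\}$. Replace $S$ by the empty set if $|S|>4T$. By Lemma 1, $a_T\in S$ with probability $2/3-o(1)$. This contradicts Theorem 1, because $4T/N=o(1)$.

For (b), run it on (4)–(6). By Lemma 1, its answer identifies the half of $[N]$ that contains $a_T$ with probability $2/3-o(1)$. Theorem 1 bounds this probability by $0.6$.

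For (c), let $\mathbf w^\circ$ witness that the data are well separated, and let $\tau=\ln(20m)$. Since $m\le3sn$, condition (2) gives $\tau=O(n^{1/4})$. Therefore
$$\mathcal L(\tau\mathbf w^\circ)\le me^{-\tau}+n^{-3}\tau n\kappa\le1/10 .$$
The output thus has loss at most $0.6<\ln2\le\ell(0)$. It is a separator, and (a) applies. $\square$

## 6 Comparison with Upper Bounds

The protocols in this section are known. We restate their costs for admissible, well separated data.

*Cutting planes.* As in [6,18], the parties can run a cutting plane method and share one violated example per iteration. Every point within $\ell_\infty$-distance $\kappa^{-4}/2$ of $\mathbf w^\circ$ is a separator. The center of gravity method, started from $[-\kappa-1,\kappa+1]^n$, therefore needs $O(n\log\kappa)$ cuts. Every machine computes the current center itself, and relaying an example to all machines costs $O(s\kappa\log n)$ bits. Under (2), the complexity of finding a separator thus lies between
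$$\tilde\Omega(sn\,\kappa^{1/6})\qquad\text{and}\qquad\tilde O(sn\,\kappa).$$
For $n\le s\le\mathrm{poly}(n)$, a cost of $sn^{1+o(1)}$ is achievable if and only if $\kappa=n^{o(1)}$.

*Boosting.* The protocols of [3,9] use $O(\log m)$ rounds. In each round the coordinator collects $\tilde O(n)$ sampled examples and returns a hyperplane, which can be rounded to $O(\log\kappa)$ bits per coordinate. They output a majority vote that classifies every example correctly, using $\tilde O(sn+n\kappa)=\tilde O(sn)$ bits. By Theorem 2(a), requiring a single hyperplane increases the cost by a factor $\tilde\Omega(\kappa^{1/6})$.

*Least squares.* For $s\ge n$ and polynomial condition number, [10] solves least squares to inverse polynomial accuracy with $\tilde O(sn)$ bits, even for dense data. For dense data and $n\le s\le\mathrm{poly}(n)$, Theorem 2(c) shows that the logistic loss requires $\tilde\Omega(sn^{7/6})$ bits.

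## 7 Conclusions

A polynomial dependence on the sparsity of the examples, such as the one in the analysis of BOOM, cannot be removed by any message-passing method that fits a linear classifier to high accuracy. This remains true with second order information and unlimited memory.

The result has three limitations. It concerns error of order $1/m$ in the average loss, and says nothing about constant average error. Its constants are large, and we have not optimized them. Finally, the exponent $1/6$ has no matching upper bound. Our distribution can be solved with $\tilde O(snT)$ bits by following the path one edge at a time, so a larger exponent requires a longer path or a different construction. For dense linear programs, the remaining gap is between $n^{7/6}$ bits per machine and the $n^{3/2}$ that interior point methods achieve on well-conditioned inputs.

## References

1. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. In: NIPS (2015)
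2. Assadi, S., Chen, Y., Khanna, S.: Polynomial pass lower bounds for graph streaming algorithms. In: STOC (2019)
3. Balcan, M.F., Blum, A., Fine, S., Mansour, Y.: Distributed learning, communication complexity and privacy. In: COLT (2012)
4. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences 68(4) (2004)
5. Beckner, W.: Inequalities in Fourier analysis. Annals of Mathematics 102 (1975)
6. Blikstad, J., van den Brand, J., Efron, Y., Mukhopadhyay, S., Nanongkai, D.: Nearly optimal communication and query complexity of bipartite matching. In: FOCS (2022)
7. Bobkov, S.G., Chistyakov, G.P.: Bounds on the maximum of the density for sums of independent random variables. Journal of Mathematical Sciences 199 (2014)
8. Chakrabarti, A., Regev, O.: An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM Journal on Computing 41(5) (2012)
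9. Daumé III, H., Phillips, J.M., Saha, A., Venkatasubramanian, S.: Efficient protocols for distributed classification and optimization. In: ALT (2012)
10. Ghadiri, M., Lee, Y.T., Padmanabhan, S., Swartworth, W., Woodruff, D.P., Ye, G.: Improving the bit complexity of communication for distributed convex optimization. In: STOC (2024). arXiv:2403.19146
11. Gholizadeh, H., Jiang, Y.: A subquadratic two-party communication protocol for minimum cost flow. arXiv:2510.03427 (2025)
12. Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: FOCS (2017)
13. Gross, L.: Logarithmic Sobolev inequalities. American Journal of Mathematics 97 (1975)
14. Kane, D., Livni, R., Moran, S., Yehudayoff, A.: On communication complexity of classification problems. In: COLT (2019)
15. Mukherjee, I., Canini, K., Frongillo, R., Singer, Y.: Parallel boosting with momentum. In: ECML PKDD (2013)
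16. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. Journal of Complexity 10 (1994)
17. Tsitsiklis, J.N., Luo, Z.Q.: Communication complexity of convex optimization. Journal of Complexity 3 (1987)
18. Vempala, S.S., Wang, R., Woodruff, D.P.: The communication complexity of optimization. In: SODA (2020)

## Appendix

**Proof of Lemma 1.** For a machine $k$ and a block $b$, omitting superscripts on the right, let
$$D^{k,b}=XQ-\tilde X\tilde Q-\Xi=\eta^2XQ-\beta\eta(GQ+XF)-\eta^2GF-\Xi .$$
Then $XQ-Z=D^{k,b}$, except that the $t$th needle adds $\epsilon_t\Delta$ to entry $(a_t,a_{t-1})$.

We claim that with probability $1-o(1)$ all of the following hold. The vertices $a_0,\dots,a_T$ are distinct. All entries of $X$ and $Q$ are at most $\sqrt{2L}$ in absolute value, and all entries of $Z$ are at most $R+\Delta$. For all $k,b,i,j$,
$$\Big|\sum_{t=0}^TD^{k,b}_{i,a_t}\Big|\le\frac\Gamma2,\qquad\Big|\sum_{t=1}^T\epsilon_tD^{k_t,b_t}_{a_t,j}\Big|\le\frac\Gamma2 .\tag{11}$$

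Distinctness fails with probability $O(T^2/N)=o(1)$. Each row of $X$ or $G$, and each column of $Q$ or $F$, has squared norm at most $2d$ except with probability $e^{-d/8}$. Split each sum in (11) according to the five terms of $D$. For the first sum condition on the row vectors, and for the second condition on the column vectors. The vertices are distinct and so are the machines, so each of the five parts is a centered Gaussian variable. When the norm bounds hold, its variance is at most $2\eta^2d(T+1)$. For the part coming from $\Xi$ this uses $\eta^2d\ge1$. Each part is therefore at most $2\eta\sqrt{(T+1)dL}\le\Gamma/10$ in absolute value, except with probability $2e^{-L}$. The bounds on the entries follow from the same tail estimates. A union bound over $O(sn^2)$ events proves the claim.

(a) Each example has at most $d+N+1\le\kappa$ non-zero entries. By (3), $\Delta\le\sqrt d$, so after scaling all entries are $O(d^2\sqrt{dL})\le\kappa^3$. An ordinary machine holds $2BN\le n$ examples, and there are at most $3n$ shared examples.

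For the other two parts, consider any $\mathbf w$ with $h=1$ on which all forms in (4) are positive. Then
$$\|\mathbf v\|_1\le T+2+2N\zeta\le2T,\qquad\|\mathbf u^b-Q^b\mathbf v\|_\infty=O(\zeta T),\qquad\|\mathbf u^b\|_\infty=O(T\sqrt L).$$
Consequently
$$\big\|\hat X^b\mathbf u^b-\hat Z^b\mathbf v-(X^bQ^b-Z^b)\mathbf v\big\|_\infty=O(\zeta dT\sqrt L)\le1 .\tag{12}$$

(b) Take $h=1$, $\mathbf v=\sum_{t=0}^T\mathbf e_{a_t}$ and $\mathbf u^b=\hat Q^b\mathbf v$. Then $\|\mathbf w\|_\infty\le\kappa$, and every form in (4) is at least $\zeta$. By (11) and (12), every form in (5) is at least $\Gamma/2-1\ge1$. In the row of the $t$th needle, the extra term $\pm\Delta v_{a_{t-1}}$ is covered by $\Delta v_{a_t}=\Delta$. If $a_T\le N/2$, every form in (6) equals 1. After scaling by $d^2$, all forms are at least 1.

(c) A separator has $h>0$, so we may normalize it to $h=1$. Apply (5) to the row of the $t$th needle, with the sign $-\epsilon_t$. Together with (12) this gives
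$$\Delta v_{a_t}>\Delta v_{a_{t-1}}+\epsilon_t(D^{k_t,b_t}\mathbf v)_{a_t}-\Gamma-1 .$$
Summing over $t$ and using the second bound in (11),
$$\Delta(v_{a_T}-v_{a_0})>-\|\mathbf v\|_1\Gamma/2-T(\Gamma+1)\ge-3T\Gamma=-0.3\Delta .$$
Since $v_{a_0}>0.9$, we get $v_{a_T}>0.6$. Finally, $\|\mathbf v\|_1\le2T$ allows at most $4T$ coordinates above $1/2$. $\square$

**Proof of Lemma 2.** We use Beckner's sharp Hausdorff–Young inequality [5], in the way it is used for bounded densities in [7]. For $r\ge2$ and $1/r+1/r'=1$, it states that $\mathcal Ff(\boldsymbol\xi)=\int f(\mathbf x)e^{-2\pi\mathrm i\langle\boldsymbol\xi,\mathbf x\rangle}d\mathbf x$ satisfies
$$\|\mathcal Ff\|_r\le\big(r'^{1/r'}/r^{1/r}\big)^{d/2}\|f\|_{r'} .$$
We have $r'^{r/r'}=(1+\frac1{r-1})^{r-1}\le e$. Since $\int f\le1$, we also have $\|f\|_{r'}^r\le\|f\|_\infty$. For $\psi(\boldsymbol\xi)=\int f(\mathbf x)e^{\mathrm i\langle\boldsymbol\xi,\mathbf x\rangle}d\mathbf x$ this gives
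$$\int|\psi|^r\le(2\pi)^d(e/r)^{d/2}e^{6d}.$$
Let $K=4\pi^2e^{25}$. For $\theta\ne0$, Hölder's inequality and a change of variables yield
$$\int g(\mathbf q)|\psi(\theta\mathbf q)|\,d\mathbf q\le\Big(e^{6d}|\theta|^{-d}\int|\psi|^r\Big)^{1/r}\le\Big(\frac K{r\theta^2}\Big)^{d/(2r)} .$$
Choose $r=\max\{2,eK/\theta^2\}$. The right-hand side is then at most $e^{-d/(2r)}\le e^{-d/4}+e^{-d\theta^2/(2eK)}$.

The characteristic function of $p_{\mathbf q}$ is $\psi(\theta\mathbf q)e^{-\theta^2/2}$. Fourier inversion therefore gives
$$\int g(\mathbf q)\sup_z|p_{\mathbf q}''(z)|\,d\mathbf q\le\frac1{2\pi}\int\theta^2e^{-\theta^2/2}\big(e^{-d/4}+e^{-d\theta^2/(2eK)}\big)d\theta=O(d^{-3/2}).\qquad\square$$

**Proof of Lemma 3.** For a value $\pi$ of positive probability, let $\rho_\pi(\mathbf y)=\Pr[\Pi=\pi\mid\mathbf y]$ and $\mathbf m_\pi(\mathbf y)=\mathbb E[\mathbf g\mid\mathbf y,\Pi=\pi]$. The function $\rho_\pi$ is a Gaussian smoothing of a function with values in $[0,1]$, so it is positive and smooth. Differentiating the Gaussian kernel gives
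$$\nabla\rho_\pi=(\beta/\eta)\,\rho_\pi\,\mathbf m_\pi .$$
By Jensen's inequality,
$$e^{\|\mathbf m_\pi\|^2}\le\mathbb E\big[e^{\langle\mathbf m_\pi,\mathbf g\rangle}\mid\mathbf y,\Pi=\pi\big]\le e^{\|\mathbf m_\pi\|^2/2}/\rho_\pi ,$$
so $\|\mathbf m_\pi\|^2\le2\ln(1/\rho_\pi)$.

For a Gaussian measure with covariance at most the identity, the logarithmic Sobolev inequality [13] states that
$$\mathbb E[\rho\ln\rho]-\mathbb E\rho\,\ln\mathbb E\rho\le\tfrac12\,\mathbb E\big[\|\nabla\rho\|^2/\rho\big].$$
Apply it to $\rho_\pi$ as a function of $\mathbf y_j$, with $\mathbf y_{-j}$ fixed. After summing over $\pi$ and averaging over $\mathbf y_{-j}$, the left-hand side becomes $I(\mathbf y_j;\Pi\mid\mathbf y_{-j})$. Summing over $j$ gives
$$\sum_jI(\mathbf y_j;\Pi\mid\mathbf y_{-j})\le\frac12\sum_\pi\mathbb E\frac{\|\nabla\rho_\pi\|^2}{\rho_\pi}\le\frac1{\eta^2}\sum_\pi\mathbb E\Big[\rho_\pi\ln\frac1{\rho_\pi}\Big]=\frac{H(\Pi\mid\mathbf y)}{\eta^2}\le\frac{H(\Pi)}{\eta^2}.\qquad\square$$
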